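# Copositive and Semi-Infinite Programming via Exchange Methods: Sharp Bounds for Randomly Perturbed Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** The exchange method solves a semi-infinite program by repeatedly optimizing over finitely many constraints and adding a most violated one. In the worst case, the number of steps needed to reach violation $\varepsilon$ is a power of $1/\varepsilon$. We add to the objective a linear term drawn uniformly from a ball of radius $\sigma\le1$ in $\mathbb R^n$, and prove that the expected number of steps is $\mathcal O(\sigma^{-n/2}\log(1/\varepsilon))$. We assume a compact domain, uniformly Lipschitz and weakly convex constraints, and a uniformly bounded exact penalty parameter. The subproblems are solved globally and keep all generated constraints. Neither convexity nor any regularity of the active indices is required. For this class the bound is sharp up to a factor exponential in $n$, even among all discretization schemes. For linear copositive programs satisfying the primal and dual Slater conditions, we also obtain linear convergence for almost every objective.

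**Keywords** Copositive programming · Semi-infinite programming · Exchange method · Smoothed analysis · Rate of convergence

## 1 Introduction

A copositive program (CP) with $m\times m$ matrices is a linear semi-infinite program (SIP) indexed by the unit simplex. Ahmed, Dür and Still [1], building on [2], used this fact to show that, under Slater conditions, the discretization schemes of [3] have error $\mathcal O(d^2)$ in the mesh size $d$. To guarantee accuracy $\varepsilon$ in this way, a uniform mesh needs about $\varepsilon^{-(m-1)/2}$ points. They therefore recommend exchange methods [1, Sect. 5], which generate constraints during the computation. This leaves the question of how many constraints such a method generates.

The basic method goes back to Remez, Cheney and Goldstein, Kelley [4], and Blankenship and Falk [5]; see [6]. The general bounds in the literature are powers of $1/\varepsilon$. A packing argument gives $\mathcal O(\varepsilon^{-n})$ steps in $n$ variables [7, Proposition 1]. Nemirovski's example [8, Sect. XV.1.1] shows that an exponent proportional to $n$ occurs even for convex problems, if the solutions of the subproblems are chosen unfavorably. For strongly convex objectives and linear constraints, the bound $\mathcal O(1/\varepsilon)$ is known [9].

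Variants of the method converge linearly [10] or locally quadratically [11] under regularity assumptions which include finitely many nondegenerate active indices. For a given copositive constraint, this can fail on an open set of objectives. For example, if one minimizes $\langle Y,A\rangle$ over copositive $A$, with $Y$ interior to the dual cone, then every index is active at the solution.

We show that the logarithmic step count does not depend on such regularity. In the spirit of smoothed analysis [12], we fix the program and perturb only its objective, by a random linear term of size $\sigma$. Suppose that the domain is compact, that the constraints are uniformly Lipschitz and weakly convex, and that $\kappa$ is an exact penalty parameter for all perturbed programs. Then the expected number of steps on the perturbed program is at most

$$C^{n+1}\,T^{n/2}\Big(1+\ln^+\frac{\Gamma}{T\varepsilon}\Big),\qquad T=1+\frac{\kappa\Lambda}{\sigma}.$$

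Here $C$ is an absolute constant, $\Lambda$ bounds the slope and curvature of the constraints, and $\Gamma$ bounds their scale. The estimate is not asymptotic, and the dimension of the index set does not enter. The program may be nonconvex or mixed-integer, provided that the subproblems are solved globally. We know of no earlier logarithmic bound of this kind, even for linear SIP.

Section 2 describes the programs and the method. Section 3 proves two estimates for convex functions, from which Sect. 4 derives the main theorem and a version without constraint qualification. Section 5 gives a program with a copositive constraint and a nonconcave objective on which no discretization beats the bound by more than a factor exponential in $n$. Section 6 treats almost all objectives individually, and Sect. 7 returns to CP.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $\omega_n$ for the volume of the unit ball, and $\mathbf 1$ for the all-ones vector. We put $\ln^+=\max\{\ln,0\}$. Let $\Delta_m$ be the unit simplex, $\mathcal C_m$ the cone of symmetric matrices $A$ with $z^TAz\ge0$ on $\Delta_m$, and $\mathcal C_m^*$ its dual. The primal and dual copositive programs are

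$$(P)\quad \max\ c^Tx\quad\text{s.t.}\quad F(x):=B-\sum_{i=1}^n x_iA_i\in\mathcal C_m,$$

$$(D)\quad \min\ \langle Y,B\rangle\quad\text{s.t.}\quad \langle Y,A_i\rangle=c_i\ \ (i=1,\dots,n),\quad Y\in\mathcal C_m^*.$$

With $a(z)=(z^TA_iz)_{i=1}^n$ and $b(z)=z^TBz$, the constraint of $(P)$ reads $a(z)^Tx-b(z)\le0$ for all $z\in\Delta_m$.

We work with the more general program

$$(SIP_c)\quad \max_{(x,t)\in X}\ f(x,t)+c^Tx\quad\text{s.t.}\quad g(x,z)\le t\quad\forall z\in Z.$$

Here $X\subset\mathbb R^n\times\mathbb R$ is compact, and its projection $X_0$ to $\mathbb R^n$ lies in $\mathbb B(0,R)$, with $R>0$. The index set $Z$ is a nonempty compact metric space, and $f,g$ are continuous. We assume throughout that the program is feasible.

The choice $X\subset\mathbb R^n\times\{0\}$ gives a standard SIP. If $f(x,t)=f_0(x)-t$, and $X$ is the product of $X_0$ with an interval containing the range of $g$, we get a min-max problem. Integrality conditions and other constraints may be part of $X$.

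Our standing assumption is the following.

**(A)** There are $\Lambda_0>0$ and $L\ge0$ such that, for every $x\in X_0$ and $z\in Z$, some $p$ with $\|p\|\le\Lambda_0$ satisfies
$$g(y,z)\ge g(x,z)+p^T(y-x)-\tfrac L2\|y-x\|^2\qquad\forall y\in X_0.$$

This holds if, on a neighborhood of $\mathbb B(0,R)$, the functions $g(\cdot,z)$ are $\Lambda_0$-Lipschitz and $g(\cdot,z)+\frac L2\|\cdot\|^2$ is convex. In particular, it holds if their first and second derivatives are uniformly bounded there.

Put $G(x)=\max_z g(x,z)$, and call $V(x,t)=G(x)-t$ the *violation*. We set
$$\Lambda:=\Lambda_0+LR,\qquad\text{and fix}\quad \Gamma\ge\max\{\Lambda R,\ \max\nolimits_X V\}.$$
For $s\ge0$ let
$$v(c,s):=\max\{f(x,t)+c^Tx:(x,t)\in X,\ V(x,t)\le s\},\qquad v(c):=v(c,0).$$
We call $c$ *$\kappa$-calm* if
$$v(c,s)\le v(c)+\kappa s\qquad\forall s\ge0,\tag{1}$$
and *calm* if this holds for some $\kappa>0$. Condition (1) says that $\kappa$ is an exact penalty parameter. For min-max problems it holds with $\kappa=1$. For CP it follows from the Slater condition (Sect. 7).

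**Exchange method.** Fix $\theta\in(0,1]$, a tolerance $\varepsilon$, and a finite, possibly empty, set $Z_0\subset Z$. For $k=1,2,\dots$:

1. Compute any global maximizer $(x_k,t_k)$ of $(SIP_c)$ with $Z$ replaced by $Z_{k-1}$.
2. Stop if $V_k:=V(x_k,t_k)\le\varepsilon$.
3. Choose $z_k\in Z$ with $g(x_k,z_k)-t_k\ge\theta V_k$, and put $Z_k=Z_{k-1}\cup\{z_k\}$.

For $\theta=1$ a most violated constraint is added. Smaller values allow inexact separation, as in [9]. Only three properties of the iterates will be used.

**Definition 2.1** A *run* for $c$ is a sequence of steps $(x_k,t_k,z_k)\in X\times Z$ such that
$$g(x_k,z_j)\le t_k\ \ (j<k),\qquad g(x_k,z_k)-t_k\ge\theta V_k,\qquad f(x_k,t_k)+c^Tx_k\ge v(c).\tag{2}$$
We denote by $N(c,\varepsilon)$ the supremum of the lengths of runs with $V_k>\varepsilon$ for all $k$.

The method adds at most $N(c,\varepsilon)$ indices, however its choices are made. The sets $\{c:N(c,\varepsilon)\ge k\}$ are projections of Borel sets, so $N$ is Lebesgue measurable.

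## 3 Two Estimates for Approximate Subdifferentials

For a convex function $\Psi:\mathbb R^n\to\mathbb R$ with conjugate $\Psi^*$, put
$$\varphi_\Psi(x,p):=\Psi(x)+\Psi^*(p)-p^Tx\ge0.$$
For $s\ge0$, the $s$-subdifferential is the compact convex set
$$\partial_s\Psi(x):=\{p:\varphi_\Psi(x,p)\le s\}=\{p:\Psi(y)\ge\Psi(x)+p^T(y-x)-s\ \ \forall y\}.$$
Since $\varphi_\Psi(x,\cdot)$ is convex,
$$p\in\partial\Psi(x),\ \ q\in\partial_s\Psi(x),\ \ \lambda\in[0,1]\quad\Rightarrow\quad p+\lambda(q-p)\in\partial_{\lambda s}\Psi(x).\tag{3}$$

The first lemma bounds the volumes of these sets in $L^2$. Its proof adapts Klartag's use of the logarithmic Laplace transform [13].

**Lemma 3.1** *If $\Psi:\mathbb R^n\to\mathbb R$ is convex and $\lambda$-Lipschitz, then for every $s>0$,*
$$\int_{\mathbb R^n}\big(\operatorname{vol}\partial_s\Psi(x)\big)^2dx\le\Big(\frac{2\pi e^3s}{n}\Big)^n\omega_n\lambda^n.$$

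*Proof* The convex set $K=\operatorname{dom}\Psi^*$ lies in $\mathbb B(0,\lambda)$ and contains every $\partial_s\Psi(x)$. So we may assume $\operatorname{vol}K>0$. Put $\beta=n/s$ and
$$\rho(x)=\int_Ke^{-\beta\varphi_\Psi(x,p)}dp,\qquad W(x)=\frac1\beta\ln\int_Ke^{\beta(p^Tx-\Psi^*(p))}dp.$$
Then $0<\rho(x)<\infty$ and
$$\operatorname{vol}\partial_s\Psi(x)\le e^n\rho(x).\tag{4}$$

Let $\mu_x$ be the probability measure on $K$ with density $e^{-\beta\varphi_\Psi(x,\cdot)}/\rho(x)$. Its covariance matrix $\Sigma_x$ is positive definite. The density is at most $1/\rho(x)$, so the differential entropy of $\mu_x$ is at least $\ln\rho(x)$. A density with covariance $\Sigma_x$ has entropy at most $\frac12\ln((2\pi e)^n\det\Sigma_x)$ [14, Theorem 8.6.5]. Hence
$$\rho(x)^2\le(2\pi e)^n\det\Sigma_x.\tag{5}$$

Since $K$ is bounded and $\Psi^*\ge-\Psi(0)$, we may differentiate $W$ under the integral sign. We find that $\nabla W(x)$ is the mean of $\mu_x$ and that $\nabla^2W(x)=\beta\Sigma_x$. Thus $W$ is strictly convex, and $\nabla W$ maps $\mathbb R^n$ injectively into $\mathbb B(0,\lambda)$. A change of variables gives
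$$\beta^n\int_{\mathbb R^n}\det\Sigma_x\,dx\le\omega_n\lambda^n.$$
Together with (4) and (5), this proves the claim. □

Next we measure displacements at $x$ by the width of $\partial_1\Psi(x)$:
$$\|h\|_{\Psi,x}:=\max\{(p-q)^Th:\ p,q\in\partial_1\Psi(x)\}.$$
Every nonnegative convex summand of $\Psi$ varies slowly in this seminorm.

**Lemma 3.2** *Let $\delta$ and $\Psi-\delta$ be finite convex functions on $\mathbb R^n$, with $\delta\ge0$. If $\|h\|_{\Psi,x}\le\eta\le1$, then*
$$(1-\eta)\big(2+\delta(x)\big)\le2+\delta(x+h)\le(1+\eta)\big(2+\delta(x)\big).$$

*Proof* Adding a subgradient of $\Psi-\delta$ at $x$ translates $\partial_1\delta(x)$ into $\partial_1\Psi(x)$. Fix $p\in\partial\delta(x)$. By (3),
$$|(q-p)^Th|\le\eta\max\{1,s\}\qquad\text{for all }s\ge0,\ q\in\partial_s\delta(x).\tag{6}$$
Since $\delta\ge0$, we may take $q=0$ and $s=\delta(x)$. This gives $|p^Th|\le\eta(1+\delta(x))$. The lower bound now follows from $\delta(x+h)\ge\delta(x)+p^Th$.

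For the upper bound, take $q\in\partial\delta(x+h)$ and $s=\delta(x)-\delta(x+h)+q^Th\ge0$. Then $q\in\partial_s\delta(x)$, and (6) yields
$$\delta(x+h)=\delta(x)+q^Th-s\le\delta(x)+p^Th+\eta\max\{1,s\}-s\le\delta(x)+\eta\big(2+\delta(x)\big).\qquad\square$$

We also need two known inequalities. A convex body $D\subset\mathbb R^n$ satisfies $\operatorname{vol}(D-D)\le4^n\operatorname{vol}D$ [15]. An origin-symmetric convex body $K$ and its polar $K^\circ$ satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge\pi^n/n!$, which is Kuperberg's form of the Bourgain–Milman inequality [16]. Consequently,
$$\operatorname{vol}D\cdot\operatorname{vol}\big((D-D)^\circ\big)\ge\Big(\frac{\pi}{4n}\Big)^n.\tag{7}$$

## 4 Application to SIP: The Expected Number of Exchange Steps

We first encode all constraints in a single convex function. Let $U$ be the supremum of all affine functions $\ell$ on $\mathbb R^n$ such that
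$$\|\nabla\ell\|\le\Lambda\qquad\text{and}\qquad \ell\le G+\tfrac L2\|\cdot\|^2\ \text{ on }X_0.$$
Then $U$ is finite, convex and $\Lambda$-Lipschitz. For $x,z,p$ as in (A), the function
$$\ell_{x,z}(y):=g(x,z)+p^T(y-x)-\tfrac L2\|y-x\|^2+\tfrac L2\|y\|^2$$
is affine, with gradient $p+Lx$ of norm at most $\Lambda$. On $X_0$ it is at most $g(\cdot,z)+\frac L2\|\cdot\|^2$, with equality at $x$. Hence $\ell_{x,z}\le U$. Choosing $z$ with $g(x,z)=G(x)$ shows that $U=G+\frac L2\|\cdot\|^2$ on $X_0$.

Put $q:=1+\theta/2$. We say that step $k$ of a run has *level* $H>0$ if $H<V_k\le qH$. Let $j<k$ be two steps of level $H$, and write $\ell_j=\ell_{x_j,z_j}$. By (2),
$$\begin{aligned}(U-\ell_j)(x_j)&=G(x_j)-g(x_j,z_j)\le(1-\theta)V_j\le(1-\theta/2)H,\\ (U-\ell_j)(x_k)&\ge G(x_k)-g(x_k,z_j)\ge V_k>H.\end{aligned}\tag{8}$$

The next lemma turns (8) into a packing estimate in the space of points and slopes. Counting by levels is familiar from Lipschitz global optimization; see, e.g., [17]. The cells in the proof are analogues of Macbeath regions, which were combined with volume products in [18] to approximate convex bodies.

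**Lemma 4.1** *Let (A) hold, let $H,w,\sigma>0$, and let $\Phi:\mathbb R^n\to\mathbb R$ be convex and $\sigma$-Lipschitz. Put $\Psi=U/H+\Phi/w$ and*
$$I(u):=\Big(\frac{48n}{\pi\theta}\Big)^n\operatorname{vol}_{2n}\big\{(y,p):\ u\in\partial_{2w}\Phi(y),\ p\in\partial_2\Psi(y)\big\}.$$

(a) *For every $u$, every run has at most $I(u)$ steps $k$ of level $H$ with $u\in\partial_w\Phi(x_k)$.*

(b) *The mean of $I$ over $\mathbb B(0,\sigma)$ is at most*
$$\Big(\frac{192e^3}{\theta}\Big)^n\Big(1+\frac{\Lambda w}{\sigma H}\Big)^{n/2}.$$

*Proof* (a) Let $\eta=\theta/12$. For each step $k$ in question, define
$$D_k=\partial_1\Psi(x_k),\qquad M_k=\{y:\|y-x_k\|_{\Psi,x_k}\le\eta\}=x_k+\eta(D_k-D_k)^\circ.$$
By its definition, $U$ has affine minorants with every slope in $\mathbb B(0,\Lambda)$ and with uniformly bounded constant terms. So $\mathbb B(0,\Lambda)\subset\partial_sU(x_k)$ for large $s$, and by (3) the set $\partial_HU(x_k)$ has interior points. Since $D_k$ contains a translate of $H^{-1}\partial_HU(x_k)$, it is a convex body. By (7),
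$$\operatorname{vol}_{2n}(M_k\times D_k)\ge\Big(\frac{\pi\theta}{48n}\Big)^n.\tag{9}$$

The cells $M_k$ are pairwise disjoint. Indeed, suppose that $y\in M_j\cap M_k$ with $j<k$. Apply Lemma 3.2 to $\delta=(U-\ell_j)/H$, once at $x_k$ and once at $x_j$. With (8), this gives the contradiction
$$3-3\eta<2+\delta(y)\le(1+\eta)(3-6\eta)\le3-3\eta.$$

Now let $y\in M_k$. By Lemma 3.2, every function $\delta$ as in that lemma with $\delta(x_k)\le1$ satisfies $\delta(y)\le1+3\eta\le2$. The choice $\delta=\varphi_\Phi(\cdot,u)/w$ shows that $u\in\partial_{2w}\Phi(y)$. The choices $\delta=\varphi_\Psi(\cdot,p)$ with $p\in D_k$ show that $D_k\subset\partial_2\Psi(y)$. So the disjoint sets $M_k\times D_k$ lie in the set defining $I(u)$, and (9) proves (a).

(b) The function $\Psi$ is Lipschitz with constant $\Lambda/H+\sigma/w$. By Tonelli's theorem, the Cauchy–Schwarz inequality and Lemma 3.1,
$$\begin{aligned}\Big(\frac{\pi\theta}{48n}\Big)^n\int_{\mathbb B(0,\sigma)} I(u)\,du&=\int_{\mathbb R^n}\operatorname{vol}\partial_{2w}\Phi(y)\cdot\operatorname{vol}\partial_2\Psi(y)\,dy\\ &\le\Big(\frac{4\pi e^3}{n}\Big)^n\omega_n\,(w\sigma)^{n/2}\Big(\frac\Lambda H+\frac\sigma w\Big)^{n/2}.\end{aligned}$$
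Division by $\omega_n\sigma^n$ gives the claim. □

We can now prove the main result.

**Theorem 4.1** *Let $(SIP_c)$ be as in Sect. 2, let (A) hold, and let $\varepsilon>0$ and $C=10^4$.*

(a) *For every $c$, we have $N(c,\varepsilon)\le(C/\theta)^{n+1}(\Gamma/\varepsilon)^{n/2}$.*

(b) *Let $\kappa,\sigma>0$ and $T=1+\kappa\Lambda/\sigma$. Let $c$ be uniformly distributed in $\mathbb B(c_0,\sigma)$, and let $\chi_\kappa$ be the indicator function of the $\kappa$-calm vectors. Then*
$$\mathbb E\big[N(c,\varepsilon)\chi_\kappa(c)\big]\le\Big(\frac C\theta\Big)^{n+1}T^{n/2}\Big(1+\ln^+\frac{\Gamma}{T\varepsilon}\Big).\tag{10}$$
*In particular, (10) bounds $\mathbb E\,N(c,\varepsilon)$ if every vector in the ball is $\kappa$-calm.*

*Proof* Let $H_i=\Gamma q^{-i}$ for $i\ge1$. Let $N_i(c)$ be the supremum of the number of steps of level $H_i$ in a run for $c$. A step with $V_k>\varepsilon$ has level $H_i$ for some $i$ with $q^i<q\Gamma/\varepsilon$. Hence
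$$N(c,\varepsilon)\le\sum_{i:\ q^i<q\Gamma/\varepsilon}N_i(c).\tag{11}$$
Put $A=(6800/\theta)^n$. We use the elementary bounds $192e^3\sqrt3\le6800$, $1-q^{-1/2}\ge\theta/6$ and $\ln q\ge\theta/3$.

(a) Apply Lemma 4.1 with $\Phi(y)=\|y\|$, $\sigma=1$ and $w=2R$. Every $u\in\mathbb B(0,1)$ belongs to $\partial_w\Phi(x)$ for all $x\in X_0$. So $N_i(c)$ is at most the mean of $I$. As $1+2\Lambda R/H_i\le3q^i$, we get
$$N_i(c)\le Aq^{in/2}.\tag{12}$$
Summing the geometric series in (11) gives $N(c,\varepsilon)\le(6/\theta)A(q\Gamma/\varepsilon)^{n/2}$. Since $6800\sqrt q\le C$, part (a) follows.

(b) For $H>0$, put $w=2\kappa H$ and
$$\Phi_H(y):=\max_{\|u\|\le\sigma}\big[u^Ty-v(c_0+u,2H)\big].$$
This function is convex and $\sigma$-Lipschitz, and it does not depend on the random vector. Let $I_H$ be the corresponding function in Lemma 4.1.

If $(x,t)\in X$ and $V(x,t)\le2H$, then $v(c_0+u,2H)\ge f(x,t)+(c_0+u)^Tx$ for every $u$. Therefore
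$$\Phi_H(x)\le-f(x,t)-c_0^Tx.$$
Now let $c=c_0+u$ be $\kappa$-calm, with $\|u\|\le\sigma$. The definition of $\Phi_H$ gives $\Phi_H^*(u)\le v(c,2H)$. For any step $k$ of level $H$ in a run for $c$, we thus obtain from (2) and (1)
$$\varphi_{\Phi_H}(x_k,u)\le v(c,2H)-f(x_k,t_k)-c^Tx_k\le v(c,2H)-v(c)\le w.$$
So $u\in\partial_w\Phi_H(x_k)$ for all these steps. Since $1+\Lambda w/(\sigma H)\le3T$, Lemma 4.1 yields
$$N_i(c)\chi_\kappa(c)\le I_{H_i}(c-c_0),\qquad \mathbb E\,I_{H_i}(c-c_0)\le AT^{n/2}.\tag{13}$$

It remains to sum over the levels in (11). By (12), those with $q^i\le T$ contribute at most $(6/\theta)AT^{n/2}$. There are at most $2+(3/\theta)\ln^+(\Gamma/(T\varepsilon))$ other levels. By (13), each contributes at most $AT^{n/2}$ to the expectation. The total is at most
$$\frac8\theta AT^{n/2}\Big(1+\ln^+\frac{\Gamma}{T\varepsilon}\Big),$$
which implies (10). □

If the right-hand side is perturbed as well, calmness need not be assumed.

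**Corollary 4.1** *Let $(SIP_c)$ be as in Sect. 2, and let (A) hold. Replace the constraints by $g(x,z)\le t+\beta$, and let $(c,\beta)$ be uniformly distributed in $\mathbb B(c_0,\sigma)\times[0,\tau]$, where $\sigma,\tau>0$. Let $\Omega>0$ bound the oscillation of the objective on $X$ for all $c$ in the ball. For $\alpha\in(0,1)$, put $T=1+2\Omega\Lambda/(\alpha\sigma\tau)$. Then, for each $\varepsilon>0$, with probability at least $1-\alpha$ the exchange method adds at most*
$$\frac2\alpha\Big(\frac C\theta\Big)^{n+1}T^{n/2}\Big(1+\ln^+\frac{\Gamma}{T\varepsilon}\Big)$$
*indices.*

*Proof* For fixed $c$, the function $v(c,\cdot)$ is nondecreasing, with total variation at most $\Omega$. It is right-continuous by compactness of $X$. By Riesz's rising sun lemma, the set
$$\{\beta\ge0:\ v(c,\beta+s)>v(c,\beta)+\kappa s\text{ for some }s>0\}$$
has measure at most $\Omega/\kappa$. For $\kappa=2\Omega/(\alpha\tau)$, the shifted program therefore fails to be $\kappa$-calm with probability at most $\alpha/2$.

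For each $\beta$, Theorem 4.1 applies to $g-\beta$ with the same $\Lambda$ and $\Gamma$. By Markov's inequality, the probability that the program is $\kappa$-calm and the stated bound fails is at most $\alpha/2$. □

## 5 Comparison with Arbitrary Discretizations

We now show that Theorem 4.1 is sharp. The lower bound holds for every discretization, even one chosen with full knowledge of $c$.

Let $W$ be an $n\times m$ matrix with $\mathbb B(0,1)\subset W\Delta_m\subset\mathbb B(0,2)$. For $0<\sigma\le1/64$ and $X=\mathbb B(0,1)\times[-1,1]$, consider
$$\max_{(x,t)\in X}\ (1-\sigma)\|x\|^2-t+c^Tx\quad\text{s.t.}\quad t\mathbf 1\mathbf 1^T-\mathbf 1x^TW-W^Tx\mathbf 1^T+W^TW\in\mathcal C_m.\tag{14}$$
This is $(SIP_c)$ with $Z=\Delta_m$ and
$$g(x,z)=2x^TWz-\|Wz\|^2=\|x\|^2-\|x-Wz\|^2.$$
We have $V(x,t)=\|x\|^2-t$, and we may take $L=0$, $R=1$ and $\Lambda=\Gamma=4$.

For $\|c\|\le\sigma$, put $\bar x=c/(2\sigma)$, so that $\|\bar x\|\le1/2$. Then $v(c)=\sigma\|\bar x\|^2$, and the objective equals
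$$v(c)+V(x,t)-\sigma\|x-\bar x\|^2.\tag{15}$$
In particular, every $c\in\mathbb B(0,\sigma)$ is $1$-calm.

**Theorem 5.1** *Let $0<\sigma\le1/64$ and $\|c\|\le\sigma$. Suppose that the discretization of (14) on a finite set $Z'\subset\Delta_m$ has value at most $v(c)+\varepsilon$. Then*
$$|Z'|\ge\begin{cases}\dfrac1{12}\,(2\sigma)^{-n/2}\ln\dfrac{4\sigma}{\varepsilon}&\text{if }0<\varepsilon\le\sigma/4,\\[2mm] (8\varepsilon)^{-n/2}&\text{if }\sigma/4<\varepsilon<1/2.\end{cases}$$

*Proof* For $x\in\mathbb B(0,1)$, let $d(x)=\min\{1,\operatorname{dist}(x,WZ')\}$. The point $(x,\|x\|^2-d(x)^2)$ lies in $X$, is feasible for the discretized program, and has violation $d(x)^2$. By (15),
$$d(x)^2\le\varepsilon+\sigma\|x-\bar x\|^2.\tag{16}$$

If $\sigma/4<\varepsilon<1/2$, then (16) shows that the balls of radius $\sqrt{2\varepsilon}$ around the points of $WZ'$ cover $\mathbb B(\bar x,1/2)$. Comparing volumes gives the second bound.

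Let $\varepsilon\le\sigma/4$. Consider the radii $r=4^{-i}/2$, $i\ge0$, with $\sigma r^2\ge\varepsilon$. Their number is
$$1+\Big\lfloor\log_{16}\frac{\sigma}{4\varepsilon}\Big\rfloor\ge\frac12\log_{16}\frac{4\sigma}{\varepsilon}.$$
By (16), the shell $r/2\le\|x-\bar x\|\le r$ is covered by the balls of radius $\sqrt{2\sigma}\,r$ around the points of $WZ'$. Comparing volumes, at least $\frac12(2\sigma)^{-n/2}$ of these balls meet the shell. Since $\sqrt{2\sigma}<1/5$, the distances of their centers from $\bar x$ lie in $(0.3r,1.2r)$. These intervals are disjoint for different radii, so the counts add up. As $4\ln16<12$, the first bound follows. □

When the exchange method stops on (14), its current value is at most $v(c)+\varepsilon$ by (15). Hence Theorem 5.1 applies to its final index set.

For this program, $T\le5/\sigma$ and $\Gamma/T\le\sigma$. So, for $\theta=1$ and $\varepsilon\le\sigma/4$, the right-hand side of (10) is at most
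$$C^{n+1}(5/\sigma)^{n/2}\big(1+\ln(\sigma/\varepsilon)\big).$$
For larger $\varepsilon$ we use Theorem 4.1(a). In both ranges, the upper and lower bounds differ by a factor $2^{\mathcal O(n)}$ that is independent of $\sigma$ and $\varepsilon$.

**Remark 5.1** Assumption (A) cannot be replaced by Hölder continuity of the gradients. Keep $X$, and take
$$Z=\mathbb B(0,1),\qquad f(x,t)=-\sigma\|x\|^2-t,\qquad g(x,z)=-\|x-z\|^\nu,\quad 1<\nu<2.$$
Then $V=-t$, and (15) still holds. With $d(x)=\min\{1,\operatorname{dist}(x,Z')\}$, we obtain (16) with $d(x)^\nu$ on the left. For $\varepsilon\le\sigma/4$, covering $\mathbb B(\bar x,\sqrt{\varepsilon/\sigma})$ gives
$$|Z'|\ge(\varepsilon/\sigma)^{n/2}(2\varepsilon)^{-n/\nu}.$$
This is a positive power of $1/\varepsilon$ for every $c\in\mathbb B(0,\sigma)$.

## 6 Order of Convergence for Almost All Objectives

Estimate (13) is uniform in the level. This gives rates for a fixed objective as $\varepsilon\to0$.

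**Theorem 6.1** *Let $(SIP_c)$ be as in Sect. 2, and let (A) hold. For every calm $c$ outside a Lebesgue null set, the following hold, with constants depending on $c$.*

(a) *We have $N(c,\varepsilon)=\mathcal O\big(\ln(1/\varepsilon)\,(\ln\ln(1/\varepsilon))^2\big)$.*

(b) *If $X,Z,f,g$ are semi-algebraic, then $N(c,\varepsilon)=\mathcal O(\ln(1/\varepsilon))$.*

*Proof* By taking countable unions, it suffices to treat the $\kappa$-calm vectors in one ball $\mathbb B(c_0,\sigma)$. The sum in (11) runs over $i\le J$, where $J=\mathcal O(\ln(1/\varepsilon))$.

(a) By (13), the series
$$S(c)=\sum_{i\ge1}\frac{I_{H_i}(c-c_0)}{i\ln^2(i+1)}$$
has finite expectation, so it is finite almost everywhere. The claim follows from $\sum_{i\le J}N_i(c)\le S(c)J\ln^2(J+1)$.

(b) By the Tarski–Seidenberg theorem, the functions $U$ and $(H,y)\mapsto\Phi_H(y)$ are semi-algebraic. For fixed $u$, the number $I_H(u)$ is therefore a constant multiple of the volume of the fiber over $H$ of a semi-algebraic set.

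We use the following theorem of Comte, Lion and Rolin [19]. The parameters for which such a fiber has finite volume form a globally subanalytic set. On this set, the volume is a polynomial in finitely many globally subanalytic functions and their logarithms.

Thus $H\mapsto I_H(u)$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [20]. It follows that it has a limit in $[0,\infty]$ as $H\downarrow0$. By (13) and Fatou's lemma, this limit is finite for almost every $u$. For such $u$, if $c=c_0+u$ is $\kappa$-calm, (12) and (13) give $\sup_iN_i(c)<\infty$. Now (11) proves the claim. □

## 7 Copositive Programming

We return to $(P)$, under the constraint qualifications used in [1]:
$$(CQ_P):\quad z^TF(x_0)z\ge\gamma>0\ \ \forall z\in\Delta_m,\qquad\quad (CQ_D):\quad c\in\operatorname{int}\operatorname{cone}\{a(z):z\in\Delta_m\}.$$
After a translation we may assume $x_0=0$.

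Suppose that $(CQ_D)$ holds on $\mathbb B(c_0,\sigma)$. Each point of this ball is interior to a cone generated by finitely many $a(z)$. By compactness, there are a finite set $Z_0\subset\Delta_m$ and $r>0$ with
$$\mathbb B(c_0,\sigma+r)\subset\operatorname{cone}\{a(z):z\in Z_0\}.$$
We start the exchange method from $Z_0$. The value of the initial linear program is a finite polyhedral function of the objective on this cone. So it is at most some $K>0$ on the larger ball.

Let $x$ be feasible for the initial program, with $c^Tx\ge0$ for some $c\in\mathbb B(c_0,\sigma)$. Then $(c+rh)^Tx\le K$ for all unit vectors $h$, and hence $\|x\|\le R:=K/r$. This applies to all iterates, and to all feasible points of $(P)$ with nonnegative objective. Consequently, $(P)$ has the same value and maximizers as $(SIP_c)$ with
$$X=\mathbb B(0,R)\times\{0\},\qquad f=0,\qquad g(x,z)=a(z)^Tx-b(z),$$
and the iterates form a run for that program. We put
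$$\Lambda=\max_{z\in\Delta_m}\|a(z)\|,\qquad\kappa=\frac1\gamma\max_{c\in\mathbb B(c_0,\sigma)}v(c),\qquad T=1+\frac{\kappa\Lambda}\sigma.$$

**Corollary 7.1** *Let $(CQ_P)$ hold with $x_0=0$, let $(CQ_D)$ hold on $\mathbb B(c_0,\sigma)$, and start the exchange method for $(P)$ from $Z_0$ as above.*

(a) *For $c$ uniformly distributed in the ball and $\varepsilon>0$, the expected number of added indices is at most*
$$\Big(\frac C\theta\Big)^{n+1}T^{n/2}\Big(1+\ln^+\frac{\Lambda R}{T\varepsilon}\Big).$$
*The final linear program yields feasible points $y$ of $(P)$ and $Y$ of $(D)$ with $\langle Y,B\rangle-c^Ty\le\kappa\varepsilon$, where $Y$ has CP-rank at most $n$.*

(b) *For almost every $c$ in the ball, $(P)$ has a unique maximizer $\bar x$, and the method with $\varepsilon=0$ either terminates or converges R-linearly in the following sense. The values $c^Tx_k$ tend to $v(c)$ at a geometric rate. The best of the feasible points $y_j=\gamma x_j/(\gamma+V_j)$, $j\le k$, tends to $\bar x$ at a geometric rate.*

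*Proof* (a) As in [1, Lemma 4.2], we move towards the Slater point. Let $s\ge0$ and $G(x)\le s$. Since $G$ is convex and $G(0)\le-\gamma$, the point $y=\gamma x/(\gamma+s)$ is feasible, and
$$c^Tx-c^Ty=\frac s\gamma\,c^Ty\le\kappa s.\tag{17}$$
So every $c$ in the ball is $\kappa$-calm. Assumption (A) holds with $L=0$, and we may take $\Gamma=\Lambda R$. Theorem 4.1 now gives the bound.

At termination, apply (17) with $x=x_k$ and $s=\varepsilon$. A basic dual optimal solution $(\lambda_z)$ of the final linear program has at most $n$ nonzero entries. The matrix $Y=\sum_z\lambda_zzz^T$ is feasible for $(D)$ and satisfies $\langle Y,B\rangle=c^Tx_k$.

(b) The data are semi-algebraic. By Theorem 6.1(b), for almost every $c$ the numbers $\varepsilon_k=\min_{j\le k}V_j$ decay geometrically in every infinite run. The values $c^Tx_k$ are nonincreasing. So, by (17), both $c^Tx_k-v(c)$ and $v(c)-\max_{j\le k}c^Ty_j$ are at most $\kappa\varepsilon_k$.

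It remains to recall why quadratic growth holds for almost all objectives; compare [21]. The value function $v$ of $(SIP_c)$ is convex and Lipschitz on $\mathbb R^n$. By Alexandrov's theorem, for almost every $c$ there are $\bar x$ and $K'>0$ with
$$v(c+u)\le v(c)+u^T\bar x+K'\|u\|^2\qquad\forall u\in\mathbb R^n.$$
For feasible $y\in\mathbb B(0,R)$, use $v(c+u)\ge(c+u)^Ty$ with $u=(y-\bar x)/(2K')$. This gives
$$\|y-\bar x\|^2\le4K'\big(v(c)-c^Ty\big),$$
which proves uniqueness and the rate for the points. □

The matrix order $m$ enters this bound only through the constants $\Lambda$, $\kappa$ and $R$. The logarithm cannot be removed, even for $m=n=2$.

**Example 7.1** Let $\theta=1$ and
$$F(x)=\begin{pmatrix}x_2&x_2-x_1\\x_2-x_1&x_2-2x_1+1\end{pmatrix}.$$
For $z=(1-\zeta,\zeta)^T$ we have $z^TF(x)z=x_2-2\zeta x_1+\zeta^2$. Condition $(CQ_P)$ holds at $(0,1)^T$. Condition $(CQ_D)$ says that $c$ is a positive multiple of $(2\bar\zeta,-1)^T$, with $0<\bar\zeta<1$.

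Start from $\zeta\in\{0,1\}$, and suppose that $\bar\zeta$ is not a dyadic rational. Let $\zeta'<\bar\zeta<\zeta''$ be its neighbors in the current index set. The linear program has a unique solution $x$, and
$$z^TF(x)z=(\zeta-\zeta')(\zeta-\zeta'').$$
The most violated index is the midpoint of $\zeta'$ and $\zeta''$. Thus the method performs bisection, and $V_k=4^{-k}$ for almost every admissible $c$.

**Remark 7.1** Theorem 4.1 also covers constraints $F(x)\in\mathcal C_m$ with $F$ twice continuously differentiable on $\mathbb R^n$ and $x$ restricted to any compact set. This includes mixed-integer and bilinear copositive programs. The shift in Corollary 4.1 then replaces $F(x)$ by $F(x)+\beta\mathbf 1\mathbf 1^T$.

All our bounds count steps. Each step still requires the approximate minimization of a quadratic form over $\Delta_m$, so there is no conflict with the NP-hardness of CP.

## 8 Conclusions

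For SIP on a compact domain with uniformly Lipschitz, weakly convex constraints and a bounded exact penalty parameter, a random linear perturbation of the objective makes the expected number of exchange steps logarithmic in $1/\varepsilon$. For this class we have determined the joint dependence on the accuracy and on the size of the perturbation, up to a factor exponential in the dimension.

Our lower bound in $\sigma$ uses a nonconcave objective. For linear CP we have shown only that the dependence on $\varepsilon$ is sharp, and the best dependence on $\sigma$ remains open. We also do not know whether the iterated logarithm in Theorem 6.1(a) can be removed for data that are not semi-algebraic.
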